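# The Cost of Unbiased Full Normalization: An Exact Trade-off between Batch Size and Running Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full Normalization (FN) normalizes each layer of a network with statistics of the whole dataset. Lian and Liu proposed to optimize it with running averages and small batches, assuming a gradient oracle that is unbiased once the averages are correct. We determine what such an oracle costs. Consider $L$ normalization layers of width $d$, an oracle that sees $b$ independent samples, and running averages of arbitrary single-sample functions. In the worst case over networks and weighted datasets, exactly
$$2dL+2d\max\{L+1-b,\,0\}$$
averages are necessary and sufficient. We also construct a stable ReLU network of width seven whose gradient is a Chebyshev polynomial of an input correlation. On it, every oracle that knows only the means and variances has worst-case bias at least one when $b\le L$, although the gradient has magnitude at most one. For $b>L$, the best worst-case second moment of such an unbiased oracle grows exponentially in $L^2/b$.

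## 1 Introduction

Batch Normalization (BN) (Ioffe and Szegedy, 2015) standardizes each channel of a network over a mini-batch, so its objective depends on how batches are formed. Lian and Liu (2018) remove this dependence by standardizing over the dataset. They optimize the resulting FN objective by Multilayer Compositional Stochastic Gradient Descent (MCSGD), which keeps two running averages per channel and is intended for any batch size.

Their analysis assumes that the gradient bias vanishes together with the error in the averages. The oracle they describe draws a separate sample for each layer. Their implementation shares samples across layers, and they note that this introduces bias. One might hope that a better backward pass would remove it. The following examples, for networks with $L$ normalization layers of width $d$, show what stands in the way.

**Exact means and variances do not rescue a small batch.** On a ReLU network of width seven, take any oracle that uses these statistics and $b\le L$ samples. There is a dataset on which the true derivative is $\pm1$ and the expected output of the oracle is zero or has the wrong sign.

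**A batch just above the depth is exponentially noisy.** On the same network, any such oracle with bias at most $1/2$ has second moment at least $\frac1{36}e^{(L+1)^2/b}$ on some dataset. The true backward signals do not explode.

**A few additional averages do not help.** Let $L$ be even and $d\ge3$, and allow every layer to read the input. With $b\le L/4$ and up to $(d-2)L/8$ additional averages of single-sample functions, depending continuously on the dataset, a derivative bounded by one can still have bias at least $1/4$.

These examples lead to three questions:

1. How many running averages does an unbiased oracle need?
2. How many of them can a larger batch replace?
3. Can the remaining bias prevent convergence?

We study all algorithms of the MCSGD form, in which the designer chooses both the single-sample functions to average and the oracle. Our worst-case answers are as follows.

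1. At batch size one, four averages per channel are necessary and sufficient.
2. Each further sample saves exactly $2d$ averages, until $b=L+1$. No fixed batch size reduces the count below two per channel (Theorem 2).
3. Yes. Train one parameter of the examples above with strong weight decay and diminishing steps. Below the respective thresholds, every bounded, continuous algorithm with sequentially defined averages fails to approach stationarity on some dataset (Corollary 5).

## 2 Related work

We begin with *normalization by running averages*. Batch Renormalization (Ioffe, 2017), Diminishing Batch Normalization (Ma and Klabjan, 2017) and MCSGD average the statistics of the forward pass. Wu and Johnson (2021) explain how to compute these exactly, one layer at a time.

The closest works to ours are Chiley et al. (2019) and Yan et al. (2020). The former describe the backward pass as a projection, exhibit the bias of BN's gradient, and maintain two backward quantities per channel. The latter also identify four statistics per channel, and reduce this number by changing the normalization. Our upper bound combines their backward tracking with the layerwise sampling of Lian and Liu. Our contribution is the lower bounds. To our knowledge, no earlier lower bound for normalization covers arbitrary tracked functions and arbitrary oracles.

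Next comes *compositional optimization*. After the two-level method of Wang et al. (2017), multilevel methods reached sample complexity $O(\epsilon^{-4})$ (Chen et al., 2021; Jiang et al., 2026), and $O(\epsilon^{-3})$ with variance reduction under average smoothness (Zhang and Xiao, 2021). These exponents match the single-level lower bounds of Arjevani et al. (2023). In this literature a constant batch means a constant number of samples *per level*. The need for independent samples in particular estimators is well known (Baird, 1995; Zhang and Lan, 2020). We bound the total number of samples in one oracle call, over all estimators.

Work on *instability in deep normalized networks* shows that gradients and Lipschitz constants can grow exponentially with depth (Yang et al., 2019; Soleymani et al., 2026). Our exponential bound has a different cause, since the multilayer Jacobians in our example are bounded by an absolute constant.

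Lastly, we borrow several *proof techniques*. The link between unbiased estimation and polynomial degree is due to Halmos (1946); Wu and Yang (2020) survey its approximate forms. Composing reflections to obtain a Chebyshev polynomial is the mechanism of Grover's algorithm (Grover, 1996). Using the Borsuk–Ulam theorem against continuous summaries follows DeVore et al. (1989). We also use de la Vallée Poussin's combination of Fejér means and a leading-term argument familiar from Gröbner bases.

## 3 Review the MCSGD algorithm

A *dataset* is a finitely supported distribution $P$ on samples $\xi=(x,y)$. Thus samples may carry weights, and batches are drawn independently with replacement. With coordinatewise operations, the network is
$$
h_1=\sigma(W_1[x;1]),\qquad n_i=\frac{h_i-\mu_i}{s_i},\qquad h_{i+1}=\sigma(W_{i+1}[n_i;1]),\quad 1\le i\le L. \tag{1}
$$
Here $h_1,\dots,h_L\in\mathbb R^d$, $\mu_i=\mathbb E_Ph_i$ and $s_i^2=\mathbb E_Ph_i^2-\mu_i^2$. A network *with side inputs* uses $[n_i;x;1]$ in place of $[n_i;1]$, as an unrolled recurrent network does. For weights $w=(W_1,\dots,W_{L+1})$ and a smooth loss $\ell$, the FN objective is
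$$f_P(w)=\mathbb E_P\,\ell(h_{L+1},y).$$
We only consider pairs $(w,P)$ for which all $s_i>0$ and $\sigma$ is smooth near every pre-activation.

The $2dL$ numbers $\mathbb E_Ph_i,\mathbb E_Ph_i^2$ are the *forward statistics*. MCSGD is Algorithm 1 with $z$ estimating them and $H$ listing $h_i,h_i^2$, computed from the current estimates.

> **Algorithm 1 (MCSGD with general $H$ and $g$).** For $k=0,1,\dots$:
> 1. Draw $\xi$ and set $z^{(k+1)}=(1-\alpha_k)z^{(k)}+\alpha_kH(w^{(k)},z^{(k)};\xi)$.
> 2. Draw $\xi_1,\dots,\xi_b$ and set $g^{(k)}=g(w^{(k)},z^{(k+1)};\xi_1,\dots,\xi_b)$.
> 3. Set $w^{(k+1)}=w^{(k)}-\gamma_kg^{(k)}$.

Assumption 1-3 of Lian and Liu bounds $\|\mathbb Eg^{(k)}-\nabla f_P(w^{(k)})\|^2$ by a constant times the squared error of $z^{(k+1)}$. In particular, correct statistics must give an unbiased gradient. Their Assumption 1-1 bounds $\|g^{(k)}\|$.

## 4 Gradient of the FN objective

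**The backward pass contains further expectations.** Let $\delta_L=\partial\ell/\partial n_L$ and $B_i=(\partial h_i/\partial n_{i-1})^\top\operatorname{diag}(1/s_i)$. The chain rule gives
$$
\lambda_i=(\lambda_i^0,\lambda_i^1)=\big(\mathbb E_P\delta_i,\ \mathbb E_P[n_i\delta_i]\big),\qquad
\delta_{i-1}=B_i(\delta_i-\lambda_i^0-n_i\lambda_i^1). \tag{2}
$$
We call the $\lambda_i$ the *backward statistics*. Running (2) on one sample with arbitrary values of $\lambda$ produces signals $\delta_i(\xi;\lambda_{>i})$ and a weight gradient $\Gamma(\xi;\lambda)$. Both are affine in $\lambda$. At the true statistics, $\nabla f_P=\mathbb E_P\Gamma(\xi;\lambda)$.

**Stable networks.** The map $Q_i\delta=\delta-\mathbb E_P\delta-n_i\mathbb E_P[n_i\delta]$ is an orthogonal projection of $L^2(P;\mathbb R^d)$. For a scalar parameter $\omega$ of the first layer, put $B_1=(\partial h_1/\partial\omega)^\top\operatorname{diag}(1/s_1)$, so that $\partial_\omega f_P=\mathbb E_P\delta_0$.

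For $\kappa\ge1$, we call $(w,P)$ *$\kappa$-stable* if all coordinates of all $n_i$ are bounded by $\kappa$, $\|\delta_L\|_{L^2(P)}\le\kappa$, and
$$\|B_{i+1}Q_{i+1}B_{i+2}\cdots Q_{j-1}B_j\|\le\kappa\qquad(0\le i<j\le L)$$
in the $L^2(P)$ operator norm. This condition excludes exploding gradients.

## 5 Trading batch size for running averages

### 5.1 Formulation

An *$(M,b)$-scheme* is a pair $(H,g)$ as in Algorithm 1, with $z\in\mathbb R^M$. The oracle $g$ may be randomized, with finite mean. No regularity is required unless stated.

Fix $w$. A state $z$ is *settled* for $P$ if
$$z=\mathbb E_PH(w,z;\xi).$$
Averaging $H$ over a batch in Step 1 does not change this condition. A scheme is *exact at $w$* if every dataset $P$ has a settled state, and $\mathbb Eg=\nabla f_P(w)$ at each state settled for $P$.

The following scheme samples the backward statistics of the first layers and tracks those of the others.

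> **Algorithm 2 (mixed scheme).** Let $j=\min\{b-1,L\}$ and $\beta=\lfloor b/(j+1)\rfloor$.
>
> *Averages.* Track $(h_i,h_i^2)$ for all $i\le L$, and $(\delta_i,n_i\delta_i)$ for $i>j$. Evaluate these using the current state, replacing a nonpositive variance estimate by one.
>
> *Oracle.*
> 1. For $i>j$, read $\hat\lambda_i$ from the state.
> 2. For $i=j,\dots,1$, let $\hat\lambda_i$ be the average of $(\delta_i,n_i\delta_i)(\xi;\hat\lambda_{>i})$ over $\beta$ unused samples.
> 3. Return $\Gamma(\xi;\hat\lambda)$ for one more unused sample.

**Remark 1 (scope).** As in MCSGD, $H$ is a function of one sample and the state. Averages of functions that couple several fresh samples, replay buffers and unbounded batches are outside the model. Our bounds concern the FN gradient. They do not rule out reaching the optimal FN value by training a differently parametrized network.

### 5.2 Theoretical analysis

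All proofs are in the supplementary material. Write $(a)_+=\max\{a,0\}$ and
$$M^\star=2dL+2d\,(L+1-b)_+ .$$

**Lemma 1 (upper bound).** *Algorithm 2 is an exact $(M^\star,b)$-scheme for every network (1), with or without side inputs. If $b\ge L+1$ and $(w,P)$ is $\kappa$-stable, then at the settled state its estimate of $\partial_\omega f_P$ satisfies*
$$\mathbb Eg^2\le\kappa^4\exp\!\big(4\kappa^4(L+1)^2/b\big).$$

Our main result is that no other choice of tracked functions saves even one number.

**Theorem 2 (exact trade-off).** *Let $L,d,b\ge1$. Consider (1) with softplus activation $\sigma(u)=\log(1+e^u)$, input dimension $2d$, output dimension $d$ and square loss. There are weights at which no $(M,b)$-scheme with $M<M^\star$ is exact.*

We next measure the size of the error. Call an oracle *forward-only* if it depends only on the weights, the exact forward statistics, its $b$ samples and its own randomness.

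**Theorem 3 (forward-only oracles).** *For every $L\ge1$ there are a ReLU network (1) of width seven with weights in $[-2,2]$ and square loss, a first-layer parameter $\omega$, and datasets $(P_t)_{t\in[-1,1]}$ on sixteen points, with the following properties at $\omega=0$. Every $(w,P_t)$ is $\kappa_0$-stable for an absolute constant $\kappa_0$, and $F(t)=\partial_\omega f_{P_t}$ satisfies $|F(t)|\le1$. For every forward-only oracle $g$ estimating this derivative:*

1. *If $b\le L$, there is a $t$ with $|F(t)|=1$ and $F(t)\,\mathbb E_tg\le0$.*
2. *If $|\mathbb E_tg-F(t)|\le1/2$ for all $t$, then*
$$\max_t\mathbb E_t|g|\ge\tfrac16\exp\!\big((L+1)^2/(2b)\big).$$

With the statistics that MCSGD tracks, its bias assumption therefore forces $b\ge L+1$. A depth-independent bound on the oracle further forces $b=\Omega(L^2)$. By Lemma 1, a batch of that order gives a bounded second moment on stable networks.

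A constant bias persists when order $dL$ further averages are allowed.

**Theorem 4 (bias with additional averages).** *Let $L$ be even and $d\ge3$. There are a ReLU network of width $d$ with side inputs and square loss, a first-layer parameter $\omega$, and a family $\mathcal P$ of datasets on a finite set, with $|\partial_\omega f_P|\le1$ at $\omega=0$, such that the following holds there.*

*Suppose a scheme with batch size $b$ receives the exact forward statistics and tracks $m$ further averages. Suppose also that a settled state can be chosen continuously in $P\in\mathcal P$. Then for some $P\in\mathcal P$ and some state settled for it,*
$$
|\mathbb Eg-\partial_\omega f_P|\ \ge\ \frac12\Big(1-\frac bL-\frac{2m}{(d-2)L}\Big). \tag{3}
$$

To pass from bias to nonconvergence, we train $\omega$ alone with weight decay $\Lambda$. Step 3 becomes $\omega_{k+1}=\omega_k-\gamma_k(g^{(k)}+\Lambda\omega_k)$, with $\omega_0=0$.

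**Assumption 1.**

1. Each coordinate of $H$ depends on the state only through earlier coordinates. At $\omega=0$, the first $2dL$ coordinates of the settled state are the forward statistics. There are $m$ other coordinates.
2. $H$ and $g$ are bounded, and continuous in $(\omega,z)$.
3. The deterministic sequences $\alpha_k$ and $\Lambda\gamma_k$ lie in $(0,1]$, tend to zero, and have divergent sums.

**Corollary 5 (nonconvergence).** *Take the network of Theorem 3 with $m=0$, $b\le L$ and $\Delta=1$, or that of Theorem 4 with $\Delta$ equal to the right side of (3). Under Assumption 1 there is a dataset $P$ such that, for each $\varepsilon>0$ and all sufficiently large $\Lambda$,*
$$\liminf_{k\to\infty}\mathbb E\,|f_P'(\omega_k)+\Lambda\omega_k|\ge\Delta-\varepsilon .$$

## 6 Examples

This section builds the networks of Theorems 3 and 4. A dot denotes $\partial_\omega$ at $\omega=0$. A *bit* is a $\pm1$ variable of mean zero. We write $\Pi_c$ for the projection of $L^2(P)$ onto the function $c$.

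Let $c$ be a bit, and let $S$ be a signal that vanishes at $\omega=0$. A *probe* is the unit $\mathrm{ReLU}(2+c+S)$. Its *readout* $R_c[S]$ is its normalized value minus $c$. At $\omega=0$ the probe is active on every sample and has mean two and variance one. Its readout vanishes there, and
$$\dot R_c[S]=(I-\Pi_1-\Pi_c)\dot S. \tag{4}$$
Both networks use the loss $\frac12(h_{L+1}-y)^2$.

### 6.1 Dependence on batch size

The input consists of four bits $r,q,e,e'$. Under $P_t$ we have $\mathbb E[rq]=t$, and $(r,q)$, $e$, $e'$ are independent. Put $(c_i,e_i)=(q,e)$ for odd $i$ and $(c_i,e_i)=(r,e')$ for even $i$.

Each layer has four *carrier* units $\mathrm{ReLU}(2+c)$, one for each input bit $c$. Their normalized values reproduce the bits. Layer $i$ also has three probes, which are combined as
$$S_0=\omega r,\qquad S_i=2R_{e_i}[S_{i-1}]-2R_{c_i}[S_{i-1}]-R_{e_{i-1}}[S_{i-1}]. \tag{5}$$
The output is $\mathrm{ReLU}(2+S_L)$ and the label is $y=2-c_{L+1}$. At $\omega=0$ all weights lie in $\{0,\pm1,\pm2\}$.

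The forward statistics do not depend on $t$. Each layer reflects $\dot S$ in $q$ or in $r$, and we will show that
$$F(\cos\theta)=\cos((L+1)\theta). \tag{6}$$

### 6.2 Dependence on the number of averages

Write $L=2n$ and $d=k+2$. For $t\in[-1,1]^{n\times k}$ and $\rho\in[-1,1]$, put $\tau_i=\frac1k\sum_{j=1}^kt_{ij}^2$. Take independent $\pm1$ variables $r,e,\eta,\zeta_{i0},\zeta_{ij}$ with respective means $0,0,\rho,\sqrt{\tau_i},t_{ij}$. Under $P_{t,\rho}$ the input consists of $r$, $e$ and the bits
$$q_{i0}=r\zeta_{i0},\qquad q_{ij}=r\eta\,\zeta_{ij}\qquad(1\le i\le n,\ 1\le j\le k).$$
These datasets form $\mathcal P$.

Start from $S_0=\omega r$. Layer $2i-1$ applies $k+2$ probes to $S_{i-1}$. From their readouts form
$$A_i=R_e-\frac1k\sum_{j=1}^kR_{q_{ij}},\qquad A_i'=R_e-R_{q_{i0}}.$$
Layer $2i$ uses two probes, padded to width $d$ with unused copies, and sets
$$S_i=R_e\big[R_e[S_{i-1}]-2A_i'+2A_i\big]-4R_r[A_i]. \tag{7}$$
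The output is $\mathrm{ReLU}(2+S_n)$ and the label is $y=2-r$. The forward statistics are constant on $\mathcal P$.

## 7 Conclusion

For algorithms that average single-sample functions, an unbiased FN gradient costs exactly $2dL+2d(L+1-b)_+$ averages in the worst case. At one end, this shows that four statistics per channel are optimal for a single sample. At the other, it shows that MCSGD's use of one sample per layer cannot be avoided without tracking more. The optimal count remains open when each tracked function may couple several samples.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.
- T. Chen, Y. Sun, W. Yin. Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. *IEEE Trans. Signal Process.*, 2021.
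- V. Chiley et al. Online normalization for training neural networks. arXiv:1905.05894, 2019.
- R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.
- L. Grover. A fast quantum mechanical algorithm for database search. *STOC*, 1996.
- P. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.
- S. Ioffe. Batch renormalization. arXiv:1702.03275, 2017.
- S. Ioffe, C. Szegedy. Batch normalization. *ICML*, 2015.
- W. Jiang, R. Yan, S. Yang, Y. Wan, L. Zhang, Z. Li. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572, 2026.
- X. Lian, J. Liu. Revisit batch normalization: new understanding from an optimization view and a refinement via composition optimization. arXiv:1810.06177, 2018.
- Y. Ma, D. Klabjan. Diminishing batch normalization. arXiv:1705.08011, 2017.
- A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand, P. Jaillet. On Lipschitz explosion in deep neural networks with normalization. arXiv:2611.08775, 2026.
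- M. Wang, E. Fang, H. Liu. Stochastic compositional gradient descent. *Math. Program.*, 2017.
- Y. Wu, J. Johnson. Rethinking "batch" in BatchNorm. arXiv:2105.07576, 2021.
- Y. Wu, P. Yang. Polynomial methods in statistical inference. *Found. Trends Commun. Inf. Theory*, 2020.
- J. Yan, R. Wan, X. Zhang, W. Zhang, Y. Wei, J. Sun. Towards stabilizing batch statistics in backward propagation of batch normalization. arXiv:2001.06838, 2020.
- G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, S. Schoenholz. A mean field theory of batch normalization. arXiv:1902.08129, 2019.
- J. Zhang, L. Xiao. Multilevel composite stochastic optimization via nested variance reduction. *SIAM J. Optim.*, 2021.
- Z. Zhang, G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076, 2020.

# Supplementary Materials

## A Proofs

Theorem 2 needs three lemmas. In the first two, $\sigma$ is softplus. Put
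$$t=e^x,\qquad p_0=t,\qquad p_{i+1}=1+p_i^2,\qquad h_i=\log p_i .$$
Then $h_0=x$, $h_{i+1}=\sigma(2h_i)$ and $\deg p_i=2^i$. Define $D_{ii}=1$ and, for $i<j$,
$$D_{ij}=\prod_{l=i}^{j-1}2\sigma'(2h_l)=2^{j-i}\,\frac{p_i^2\,p_{i+1}\cdots p_{j-1}}{p_j}.$$
The numerator has degree $2^j$ and is divisible by $p_{j-1}$.

**Lemma 6.**

1. *The polynomials $p_i$ are pairwise coprime and have simple roots.*
2. *The functions $h_1,\dots,h_L$ are algebraically independent over $\mathbb C(t)$.*
3. *The functions $1$ and $D_{ij}$, $0\le i<j\le L+1$, are linearly independent over $\mathbb C$.*

**Proof to Lemma 6.** At a root of $p_i$, every later $p_j$ is a positive integer. This gives coprimality. The identity $p_j'=2^jp_0\cdots p_{j-1}$ then shows that the roots are simple.

Continuation around a root of $p_i$ adds $2\pi\mathrm i$ to $h_i$ and leaves the other logarithms unchanged. At a fixed $t>0$, a polynomial relation among the $h_i$ therefore holds on a translate of $(2\pi\mathrm i\mathbb Z)^L$. All its coefficients vanish, which proves part 2.

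Suppose $c+\sum c_{ij}D_{ij}=0$ with some $c_{ij}\ne0$, and take the largest such $j$. Only the terms with this $j$ can have poles at roots of $p_j$. Hence $p_j$ divides the polynomial $p_j\sum_ic_{ij}D_{ij}$. This polynomial has degree at most $2^j$ and is also divisible by $p_{j-1}$, so it is zero.

Now take the largest $i$ with $c_{ij}\neq0$ and divide by $D_{ij}$. We get $c_{ij}+\sum_{l<i}c_{lj}D_{li}=0$. The sum is empty if $i=0$, and otherwise vanishes at a root of $p_{i-1}$. Thus $c_{ij}=0$, a contradiction. ∎

For $\theta=(a_i,c_i)_{i=1}^L$, let $\Phi(x;\theta)$ be obtained from $\sigma(2x)$ by applying $h\mapsto\sigma(a_ih+c_i)$ for $i=1,\dots,L$. Let $\theta^0$ have all $a_i=2$ and $c_i=0$.

**Lemma 7.** *Let $\theta(\tau)$ be an analytic curve with $\theta(0)=\theta^0$ and $\theta'(0)\ne0$. Then the functions $C_j(x)=\partial_\tau^j\partial_x\Phi(x;\theta(\tau))|_{\tau=0}$, $j\ge0$, are linearly independent.*

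**Proof to Lemma 7.** Write $\Phi=\sigma(U)$, where $U$ is the last pre-activation. Let
$$\mathcal A=\mathbb C[t,1/p_1,\dots,1/p_L][h_1,\dots,h_L].$$
By Lemma 6 we may treat the $h_i$ as indeterminates.

We have $\sigma'(2h_i)=1-1/p_{i+1}$ and $\sigma''=\sigma'(1-\sigma')$. So for $l\ge1$, $\sigma^{(l)}(2h_i)$ is a polynomial of degree exactly $l$ in $1/p_{i+1}$. By the chain rule, all derivatives of $U$ in $(x,\tau)$ at $\tau=0$ belong to $\mathcal A$. The first derivatives are
$$U_x=2D_{0L},\qquad U_\tau=\sum_{i=1}^L\big(a_i'(0)h_i+c_i'(0)\big)D_{iL}.$$

Lemma 6 gives $U_\tau\ne0$. The polynomial $p_LU_\tau$ has degree at most $2^L$ in $t$, while $p_{L+1}$ has $2^{L+1}$ distinct roots. Hence there is a root $t_*$ of $p_{L+1}$ such that evaluation $\mathcal A\to\mathbb C[h_1,\dots,h_L]$ at $t_*$ does not annihilate $U_\tau$. By coprimality, this evaluation is well defined and does not annihilate $U_x$.

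Differentiating $\partial_x\Phi=\sigma'(U)U_x$ gives
$$C_j=\sigma^{(j+1)}(2h_L)\,U_\tau^jU_x+\sum_{l=1}^j\sigma^{(l)}(2h_L)\,A_{jl},\qquad A_{jl}\in\mathcal A.$$
Thus $p_{L+1}^{j+1}C_j$ lies in $\mathcal A$ and is nonzero at $t_*$. Given a linear relation whose largest index is $j$, multiply it by $p_{L+1}^{j+1}$ and evaluate at $t_*$. Only the term $j$ survives, a contradiction. ∎

Consider the directed graph with a source at level $0$, two inner vertices $(i,0),(i,1)$ at each level $1\le i\le L$, and a sink at level $L+1$. Each vertex has an edge to every vertex of higher level. With one variable $J_e$ per edge, put
$$\Psi(J)=\sum_{\pi:\ \text{source}\to\text{sink}}(-1)^{|\pi|-1}\prod_{e\in\pi}J_e,$$
where $|\pi|$ is the number of edges of the path $\pi$.

**Lemma 8.** *The restriction of $\Psi$ to an affine subspace of codimension $c<2L$ has degree at least $L+1-\lfloor c/2\rfloor$.*

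**Proof to Lemma 8.** Number the vertices in order of level, and give an edge from vertex $a$ to vertex $a'$ the weight $2^{a'}-2^a$. These weights are positive and distinct. All source–sink paths have the same total weight $W$.

Row-reduce the equations of the subspace, with variables in order of decreasing weight. This expresses $c$ pivot variables as affine functions of free variables of strictly smaller weight. After substitution, a path containing a pivot contributes only monomials of weight below $W$. The monomial of each pivot-free path therefore survives.

For $r\in\{0,1\}$, let $E_r$ consist of the edges that have an inner endpoint and whose inner endpoints all have the form $(i,r)$. These sets are disjoint, so some $E_r$ contains at most $\lfloor c/2\rfloor<L$ pivots. Delete one inner endpoint of each of these pivots. The remaining vertices $(i,r)$ form, with the source and sink, a pivot-free path of at least $L+1-\lfloor c/2\rfloor$ edges. ∎

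**Proof to Lemma 1.** The scheme tracks $2dL+2d(L-j)=M^\star$ numbers. Induction up the layers, and then down, shows that its unique settled state consists of the true statistics.

The samples used for $\hat\lambda_i$ are independent of $\hat\lambda_{>i}$, and $\delta_i$ is affine in $\hat\lambda_{>i}$. Downward induction gives $\mathbb E\hat\lambda_i=\lambda_i$. Since $\Gamma$ is affine in $\lambda$ and uses a fresh sample, the scheme is exact.

Now let $b\ge L+1$. View $\hat\delta_i=\delta_i(\cdot\,;\hat\lambda_{>i})$ as a random element of $L^2(P)$. Then
$$\hat\delta_{i-1}=B_i(Q_i\hat\delta_i+\varepsilon_i),\qquad
\varepsilon_i=(\mathbb E_P\hat\delta_i-\hat\lambda_i^0)+n_i(\mathbb E_P[n_i\hat\delta_i]-\hat\lambda_i^1).$$
Given the samples of higher layers, $\varepsilon_i$ has mean zero. Because $1$ and $n_i$ are orthonormal in each channel, its conditional expected squared norm is at most $(1+\kappa^2)\|\hat\delta_i\|^2/\beta$.

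Unroll the recursion and put $v_i=\mathbb E\|\hat\delta_i\|^2$. The cross terms have mean zero, so stability gives
$$v_i\le\kappa^4+\frac{2\kappa^4}\beta\sum_{l>i}v_l .$$
By induction, $\mathbb Eg^2=v_0\le\kappa^4(1+2\kappa^4/\beta)^L$. The claim follows from $\beta\ge b/(2(L+1))$. ∎

**Proof to Theorem 2.**

*Step 1: the instance.* Let $\mathcal F$ be the finite-dimensional space of functions of $x$ spanned by:

- $1,h_i,h_i^2$, for $1\le i\le L$;
- $h_i^rh_j^{r'}D_{ij}$, for $0\le i<j\le L+1$ and $r,r'\in\{0,1\}$;
- the $\theta$-derivatives of $\partial_x\Phi$ at $\theta^0$ of order at most $b+4dL+1$.

Choose a finite set $X\subset\mathbb R$ on which no nonzero member of $\mathcal F$ vanishes identically. Samples are tuples $(x_k,v_k,y_k)_{k=1}^d$ in $\Omega=(X\times\{\pm1\}^2)^d$, with inputs $x_k,v_k$ and labels $y_k$. Let $P_0$ be uniform on $\Omega$. Let $\mu_i^0$ and $s_i^0>0$ be the mean and standard deviation of $h_i$ under the uniform law on $X$.

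The weights split the network into $d$ separate chains. Chain $k$ has first unit $\sigma(2(x_k+\omega_kv_k))$, later units $\sigma(2s_i^0n_i+2\mu_i^0)$, and loss $\frac12(\text{output}-y_k)^2$. We work at $\omega_k=0$ and write $F_k(P)=\partial_{\omega_k}f_P$, which is twice a coordinate of the gradient. Under a dataset $P$, the chain outputs $\Phi(x_k;\theta)$ with
$$a_i=2s_i^0/s_i,\qquad c_i=2\mu_i^0-a_i\mu_i. \tag{8}$$
Under $P_0$ we have $\theta=\theta^0$, and the units equal $h_i(x_k)$. Below, $h_i$ and $n_i=(h_i-\mu_i^0)/s_i^0$ denote these fixed functions.

Suppose an $(M,b)$-scheme with $M<M^\star\le4dL$ is exact. Let $z_0$ be settled for $P_0$. Let $K\subset\mathbb R^\Omega$ be spanned by $1$ and the coordinates of $H(w,z_0;\cdot)$, so $\dim K\le M+1$. Let $V$ be the space of signed measures on $\Omega$ that annihilate $K$.

For small $\nu\in V$, the state $z_0$ is also settled for the dataset $P_0+\nu$. The expectation of a fixed function of $b$ independent samples is a polynomial of degree at most $b$ in their distribution. Therefore
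$$\nu\mapsto F_k(P_0+\nu)\ \text{ is a polynomial of degree at most } b \text{ near } 0\in V. \tag{9}$$

*Step 2: $K$ contains every $h_i(x_k)$ and $h_i(x_k)^2$, $1\le i\le L$.* Otherwise some $\nu\in V$ fails to annihilate one of these functions. Fix its chain $k$, and take the first layer $i$ of this chain where that happens.

Along $P_\tau=P_0+\tau\nu$, the statistics of the earlier layers are constant. The two moments of layer $i$ are then affine in $\tau$ and not both constant. By (8), $(a_i,c_i)$ is a local diffeomorphism of these moments. So the analytic curve $\theta(\tau)$ of chain $k$ has $\theta'(0)\neq0$.

For $\rho\in\mathbb R^X$, put $\nu_\rho(\xi)=\rho(x_k)v_ky_kP_0(\xi)$. This measure has mass zero, so $\mathcal R=\{\rho:\nu_\rho\in V\}$ has codimension at most $M$.

Adding $\nu_\rho$ does not change the law of $(x_k,v_k)$. It therefore leaves the output function of chain $k$ unchanged, for every $\omega_k$. The derivative of that output at $\omega_k=0$ is $v_k\partial_x\Phi(x_k;\theta(\tau))$ plus a function of $x_k$ alone, which comes from differentiating the statistics. Summing over $v_k$ and $y_k$ gives, for small $\tau$ and $\rho$,
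$$F_k(P_\tau+\nu_\rho)-F_k(P_\tau)=-\frac1{|X|}\sum_{x\in X}\rho(x)\,\partial_x\Phi(x;\theta(\tau)).$$

For $\rho\in\mathcal R$, the left side has degree at most $b$ in $\tau$, by (9). Hence the restrictions of $C_{b+1},\dots,C_{b+M+1}$ to $X$ lie in $\mathcal R^\perp$, which has dimension at most $M$. But these $M+1$ functions belong to $\mathcal F$, so their restrictions are independent by Lemma 7 and the choice of $X$. This contradiction proves the claim.

In particular, for small $\nu\in V$ the dataset $P_0+\nu$ has the same forward statistics as $P_0$.

*Step 3: the gradient is the path polynomial.* Take such a dataset $P$ and one chain, and drop the index $k$. With dots denoting derivatives in $\omega$,
$$\dot h_1=D_{01}v,\qquad
\dot h_{i+1}=D_{i,i+1}\Big(\dot h_i-\sum_{r=0}^1n_i^r\,\mathbb E_P[n_i^r\dot h_i]\Big),\qquad
F(P)=\mathbb E_P[(h_{L+1}-y)\dot h_{L+1}].$$
Attach the function $v$ to the source, $n_i^r$ to the vertex $(i,r)$, and $h_{L+1}-y$ to the sink. For an edge $e$ from level $i$ to level $j$, let $\psi_e$ be $D_{ij}$ times the functions at its two endpoints. Expanding the recursion with $D_{ij}D_{jl}=D_{il}$ gives
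$$F(P)=\Psi\big((\mathbb E_P\psi_e)_e\big). \tag{10}$$

We claim that $1$, the functions $h_i,h_i^2$, and the $\psi_e$ are linearly independent on $X\times\{\pm1\}^2$. In a linear relation, examine the coefficients of $vy$, $y$, $v$ and $1$ in that order.

The first involves only the source–sink edge, whose coefficient must vanish. The second involves the other edges into the sink, the third the other edges out of the source, and the fourth everything left. Each of these three is a member of $\mathcal F$ that vanishes on $X$, and hence on $\mathbb R$.

In each of them, replace $n_i$ by $h_i$, which is an invertible change of coefficients. By Lemma 6(2), the coefficient of each monomial in $h_1,\dots,h_L$ vanishes. That coefficient is a combination of $1$ and the $D_{ij}$ in which each appears at most once. Lemma 6(3) now proves the claim.

Different chains use disjoint coordinates of the product set $\Omega$. So $1$ and the other listed functions of all $d$ chains are jointly independent on $\Omega$.

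*Step 4: counting.* Let $K_k$ be the intersection of $K$ with the span of the edge functions of chain $k$. Steps 2 and 3 give
$$1+2dL+\sum_{k=1}^d\dim K_k\le M+1 .$$
If $b\ge L+1$, this contradicts $M<M^\star=2dL$.

If $b\le L$, some chain has $c=\dim K_k<2(L+1-b)$. The image of $V$ under $\nu\mapsto(\int\psi_e\,d\nu)_e$ has codimension $c$, because its annihilator is identified with $K_k$. By (10) and Lemma 8, $F_k(P_0+\nu)$ has degree at least $L+1-\lfloor c/2\rfloor\ge b+1$ on $V$. This contradicts (9). ∎

**Proof to Theorem 3.** Use the network of Section 6.1. By (4) and (5), $\dot S_i=T_i\dot S_{i-1}$, where
$$T_i=2\Pi_{c_i}-2\Pi_{e_i}-(I-\Pi_1-\Pi_{e_{i-1}}).$$
This operator annihilates $1$ and $e_{i-1}$ and multiplies $e_i$ by $-3$. On $\{1,e,e'\}^\perp$ it is the reflection $2\Pi_{c_i}-I$. Every product of consecutive $T_i$ therefore has norm at most three.

*Stability.* All normalized activations are $\pm1$, all $s_i$ equal one, and $\|\delta_L\|$ is an absolute constant. The adjoint of $B_{i+1}Q_{i+1}\cdots B_j$ propagates a perturbation of $n_i$ to $h_j$. For $i=0$ it propagates a sample-dependent perturbation of $\omega$.

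A perturbation of a carrier is only projected at each layer, so it does not grow. A probe for the same bit applies the same projection, so the carrier perturbation cancels in its readout. The perturbation of $S$ thus evolves by the operators $T_l$. Each unit receives one carrier perturbation and at most one perturbation of $S$. This proves stability with an absolute constant.

*The gradient.* Let $t=\cos\theta$ and represent $r,q$ as unit vectors in a plane. We claim that if $c_i$ is placed at angle $0$ and $c_{i+1}$ at angle $\theta$, then $\dot S_i$ is the unit vector at angle $-i\theta$. This holds for $i=0$. Reflection in $c_{i+1}$ moves the vector to angle $(i+2)\theta$. The change of coordinates $\varphi\mapsto\theta-\varphi$ then gives the claim for $i+1$. Since $F(t)=\langle c_{L+1},\dot S_L\rangle$, we obtain (6).

*Part 1.* Put $N=L+1$ and $G(t)=\mathbb E_tg$. Let $\eta_j$ be the value of $rq$ in the $j$th sample. Neither the forward statistics nor the law of the batch given $\eta$ depends on $t$. Hence
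$$G(t)=\sum_{\eta\in\{\pm1\}^b}\mathbb E[g\mid\eta]\prod_{j=1}^b\frac{1+\eta_jt}2, \tag{11}$$
a polynomial of degree at most $b$. At $t_l=\cos(l\pi/N)$, $0\le l\le N$, we have $F(t_l)=(-1)^l$. If $F(t_l)G(t_l)>0$ for every $l$, then $G$ is a nonzero polynomial with $N$ roots. This is impossible for $b\le L$.

*Part 2.* Let $A=\max_t\mathbb E_t|g|$. For complex $t=\cos(\theta+\mathrm iu)$ with $\theta,u$ real,
$$\Big|\frac{1+t}2\Big|+\Big|\frac{1-t}2\Big|=\cosh u .$$
After division by $\cosh u$, the two terms are the probabilities of $rq=\pm1$ under some $P_{t'}$. So (11) gives $|G(t)|\le A(\cosh u)^b\le Ae^{bu^2/2}$.

The bias assumption and (6) imply
$$\frac1\pi\int_0^{2\pi}G(\cos\theta)e^{\mathrm iN\theta}d\theta\ \ge\ 1-\frac1{2\pi}\int_0^{2\pi}|\cos N\theta|\,d\theta=1-\frac2\pi>\frac13,$$
where the first integral is real by symmetry. Its integrand is entire and periodic. Shifting the contour by $\mathrm iu$ bounds the left side by $2Ae^{bu^2/2-Nu}$. Taking $u=N/b$ gives $A\ge\frac16e^{N^2/(2b)}$. ∎

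**Proof to Theorem 4.** Use the network of Section 6.2. We may assume $b<L$ and $m<nk$, since otherwise (3) is trivial.

*The gradient.* The derivatives of all signals are linear combinations of $r$ and the $q_{ij}$. They are therefore orthogonal to $1$ and $e$. Equations (4) and (7) give
$$\dot S_i=\dot S_{i-1}-2\Pi_{q_{i0}}\dot S_{i-1}-2(I-2\Pi_r)\frac1k\sum_{j=1}^k\Pi_{q_{ij}}\dot S_{i-1}.$$
Work on the probability space that includes $\eta$. Put $q=r\eta$ and $\bar S_i=\mathbb E[\dot S_i\mid r,\eta]$. The function $\dot S_{i-1}$ does not involve $\zeta_{i0},\dots,\zeta_{ik}$, so for $j\ge1$,
$$\mathbb E[\Pi_{q_{ij}}\dot S_{i-1}\mid r,\eta]=t_{ij}^2\Pi_q\bar S_{i-1},\qquad
\mathbb E[\Pi_{q_{i0}}\dot S_{i-1}\mid r,\eta]=\tau_i\Pi_r\bar S_{i-1}.$$
This conditional expectation commutes with $\Pi_r$. Hence
$$\bar S_i=\big[(1-\tau_i)I+\tau_i(I-2\Pi_r)(I-2\Pi_q)\big]\bar S_{i-1}.$$
Write $\rho=\langle r,q\rangle=\cos\theta$. On the span of $r$ and $q$, the product of the two reflections is a rotation through $2\theta$. Therefore
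$$\partial_\omega f_{P_{t,\rho}}=\langle r,\bar S_n\rangle=\mathbb E\cos(2Z\theta), \tag{12}$$
where $Z$ is a sum of independent Bernoulli variables with means $\tau_1,\dots,\tau_n$. In particular, the derivative is bounded by one.

*A segment on which the state is constant.* Label the $nk$ pairs $(i,j)$ by distinct real numbers $a_{ij}$. For $u$ in the unit sphere of $\mathbb R^{m+1}$, let $\pi_u(a)=\sum_{l=0}^mu_la^l$. At most $m$ of the values $\pi_u(a_{ij})$ vanish. By compactness there is an $\epsilon>0$ such that, for every $u$, at least $nk-m$ of them have absolute value at least $\epsilon$.

Let $t_{ij}(u)$ be $\pi_u(a_{ij})/\epsilon$ clipped to $[-1,1]$. The map $u\mapsto t(u)$ is continuous and odd, and at each $t(u)$,
$$\mathbb EZ=\sum_i\tau_i\ge n-m/k. \tag{13}$$

The Borsuk–Ulam theorem states that a continuous map from this sphere to $\mathbb R^m$ takes equal values at some pair of antipodal points. Apply it to the chosen settled state of $P_{t(u),1}$. We obtain $t=t(u)$ and a state $z$ that is settled for both $P_{t,1}$ and $P_{-t,1}$. Being settled is a linear condition on the dataset, so $z$ is settled for every
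$$P_{t,\rho}=\tfrac{1+\rho}2P_{t,1}+\tfrac{1-\rho}2P_{-t,1}.$$
At this state, $\mathbb Eg$ is a polynomial $G(\rho)$ of degree at most $b$.

*The bias.* Write
$$E(\theta)=\mathbb E\cos(2Z\theta)-G(\cos\theta)=\sum_{j=0}^LE_j\cos j\theta .$$
For $j>b$ we have $E_j=\Pr(2Z=j)$.

For an integer $a\ge1$, the sum $\sum_j(1-j/a)_+E_j$ is the average of $E$ against the Fejér kernel, which is nonnegative and has mass one. Thus $|\sum_j(a-j)_+E_j|\le a\|E\|_\infty$. Also $|\sum_jE_j|=|E(0)|\le\|E\|_\infty$. For $0\le j\le L$,
$$(j-b)_+=(L-b)-(L-j)+(b-j)_+ .$$
Combining these facts with (13),
$$L-\frac{2m}k-b\ \le\ \mathbb E(2Z-b)_+=\sum_j(j-b)_+E_j\ \le\ 2L\|E\|_\infty .$$
By (12) and $k=d-2$, this is (3). ∎

**Proof to Corollary 5.** By parts 1 and 2 of Assumption 1, the settled state at $\omega=0$ is unique and continuous in the dataset. Theorem 3 or Theorem 4 gives a dataset $P$, with settled state $z^*$, for which $\bar g=\mathbb Eg(0,z^*;\cdot)$ satisfies $|f_P'(0)-\bar g|\ge\Delta$.

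We use the following fact. Let $x_{k+1}=(1-a_k)x_k+a_kY_k$, where the $Y_k$ are uniformly bounded and the deterministic $a_k\in(0,1]$ satisfy $a_k\to0$ and $\sum a_k=\infty$. Then for every constant $c$,
$$\limsup_k\mathbb E|x_k-c|\le\limsup_k\mathbb E\big|\mathbb E[Y_k\mid\text{past}]-c\big|. \tag{14}$$
To see this, unroll the recursion. The weight of $x_0$ tends to zero. The weights of the $Y_j$ have sum at most one, and their maximum tends to zero. So the martingale part tends to zero in $L^2$, and (14) follows from the triangle inequality.

The sequence $\Lambda\omega_k$ has this form, with $a_k=\Lambda\gamma_k$ and $Y_k=-g^{(k)}$. In particular $|\omega_k|\le\sup|g|/\Lambda$ for all $k$.

Let $\bar H_l=\mathbb E_PH_l$. By boundedness and continuity, for each $\epsilon>0$ there is a constant $C_\epsilon$ with
$$|\bar H_l(\omega,z_{<l})-z_l^*|\le\epsilon+C_\epsilon\big(|\omega|+\|z_{<l}-z_{<l}^*\|\big).$$
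Apply (14) to the coordinates of the state in order. This shows that $\limsup_k\mathbb E\|z^{(k)}-z^*\|\to0$ as $\Lambda\to\infty$, uniformly over the allowed step sizes. The same argument applied to $g$ gives
$$\limsup_k\mathbb E|\Lambda\omega_k+\bar g|\to0\qquad(\Lambda\to\infty).$$
Finally, $f_P$ is smooth near zero, so $\sup_k|f_P'(\omega_k)-f_P'(0)|\to0$ as $\Lambda\to\infty$. The triangle inequality completes the proof. ∎
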